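# Fixed-Horizon Active Hypothesis Testing with Arbitrarily Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent performs $N$ experiments and then either certifies a nominal hypothesis or declines to do so. In a fixed finite model, the probability of a false certificate is known to decay with exponent $D^*$, Chernoff's max-min divergence, and an open-loop strategy attains this exponent. Here the problem is studied with no restriction on the numbers of hypotheses and experiments. Among all models with $D^*\ge\delta$ and $d+1$ possible observations, each of probability bounded below, the largest optimal error is shown to be
$$
(1-\epsilon)\exp\Big\{-(1+o(1))\frac{N\delta}{\kappa_d\log(1/\delta)}\Big\},\qquad \kappa_d=\frac{(d/2e)^{d/2}}{\Gamma(d/2)},
$$
where $\epsilon$ is the false-alarm level. The $o(1)$ vanishes as $\delta\to0$, uniformly over horizons ranging from constant error to infinity. For open-loop strategies, the factor $\kappa_d\log(1/\delta)$ becomes $\frac12\log^2(1/\delta)$. Adaptivity therefore yields an unbounded first-order gain in large models. The optimal strategy uses the alternatives only through Chernoff's design and its value. As an application, the sample complexity of detecting a Hölder-smooth anomaly with adaptively placed sensors is determined, including the leading constant.

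## I. Introduction

A large system can be faulty in an enormous number of ways. Each component may have drifted from its specification, in any direction and by any amount. An agent that must certify such a system from a fixed number of noisy experiments faces an active hypothesis testing problem in which the alternatives far outnumber the observations.

Kartik, Nayyar and Mitra [1] posed certification as a Neyman–Pearson problem and proved an active Chernoff–Stein lemma for it. If the model is fixed and the horizon $N$ grows, the optimal error exponent is the max-min divergence $D^*$, and adaptivity does not improve it. At a finite horizon, their guarantee on the negative log-error is at most $ND^*-B\sqrt{2N\log(M/\epsilon)}$, where $M$ is the number of hypotheses and $B$ bounds the log-likelihood ratios. This is void when $\log M$ is large compared with $N$. They also found numerically that adaptive strategies do much better than open-loop ones at moderate horizons.

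Two questions remain. What does $D^*$ guarantee when the model is not small relative to the horizon? And what is adaptivity worth in that case? We answer both, with exact constants.

1. We determine the worst-case optimal error over all models with a given small value of $D^*$. However many alternatives there are, they lengthen the horizon by a factor of at most about $\kappa_d\log(1/D^*)$, and this factor is attained. For binary observations, $\kappa_1=1/\sqrt{2\pi e}$.
2. We solve the same problem for open-loop strategies, where the factor is $\frac12\log^2(1/D^*)$.
3. We obtain the sharp minimax sample complexity of nonparametric signal detection over Hölder classes under an adaptive design.

Section II gives the model and the results. Sections III and IV treat adaptive and open-loop strategies. Section V contains the application, and Section VI concludes.

### A. Related Work

*1) Active hypothesis testing.* The max-min divergence is due to Chernoff [3] and underlies the theory in [1], [4], [5]. The finite-sample bounds in [1], [6] grow with $\log M$. Sharper bounds for a homogeneous system with one anomaly appear in [2]. Exponents built from pairwise divergences can fail on infinite observation spaces [7], [8]. Degenne and Serré [8] show that they remain valid when the alphabet and the set of experiments are finite and fixed. We fix the alphabet but leave the number of experiments unbounded.

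*2) Collections of distributions.* Dividing a budget among geometrically spaced effect sizes is Levin's work-investment strategy [9]. Arguments of this kind are used to test collections of distributions [10] and to test under an average divergence separation [11]. They give horizons of order $\mathrm{polylog}(1/\delta)/\delta$, so the existence of some bound free of $M$ should be credited to that literature.

Jamieson, Haas and Recht [12] study biased coins of unknown frequency and unknown bias, with bounds that match up to logarithmic factors. Lee and Valiant [13] treat a known minimum bias up to constant factors and exhibit a logarithmic loss for non-adaptive sampling. Our contribution is the exact law, including the power of the logarithm and the constant, for both classes of strategies.

*3) Nonparametric detection.* The sharp minimax theory for passive observations is due to Ingster and Ermakov [14], [15]. Castro [16] studies adaptive detection of sparse signals. We know of no earlier sharp result for smoothness classes with adaptively chosen design points.

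*4) Techniques.* Our stopping rule uses the reverse-martingale device from the theory of Bernoulli factories [17], [18]. Our lower bound uses the passage of Brownian motion across square-root boundaries [19] and a smoothed Lindeberg replacement, as in [20].

### B. Notation

Logarithms are natural, $t_+=\max\{t,0\}$, and $|\cdot|$ is the Euclidean norm. The Kullback–Leibler divergence is $D(p\|q)$, and $\chi_d^2$ is a chi-squared variable with $d$ degrees of freedom. We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$, and we put $L\doteq\log(1/\delta)$.

In the proofs, $\gamma>0$ is a small fixed tolerance and $\delta$ is sufficiently small given $\gamma$. The constants $C,c>0$ may change from line to line. They depend only on $\gamma$ and on fixed parameters such as $d$ and $b$ below. The constant in $O(\gamma)$ is absolute. Terms written $o(1)$ vanish as $\delta\to0$, uniformly in the horizon, the model and the strategy.

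## II. Worst-Case Misclassification Problems

### A. System Model

Fix an observation space $\mathcal Y$ with $d+1\ge2$ elements and a number $0<b<1/(d+1)$. Let $\mathcal P$ be the set of distributions on $\mathcal Y$ that give mass at least $b$ to every point.

A *model* consists of a finite set of hypotheses $\{0,\dots,M-1\}$, a finite set $\mathcal U$ of experiments, laws $p_j^u\in\mathcal P$, and a prior $\rho$ on the alternatives $j\neq0$. No bound is placed on $M$ or $|\mathcal U|$.

At time $n\le N$ the agent selects $U_n$, using past data and private randomness. Under hypothesis $j$ it then observes $Y_n\sim p_j^{U_n}$, conditionally independently of the past. At the end it declares $\hat X=0$ or abstains, possibly at random. A strategy is *open-loop* if $U_{1:N}$ is drawn in advance from an arbitrary joint distribution. Define
$$
\psi_N\doteq\mathbb P_0[\hat X=0],\qquad \phi_N\doteq\sum_{j\ne0}\rho(j)\,\mathbb P_j[\hat X=0].
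$$

### B. Problem Formulation and Preliminaries

The asymmetric problem of [1] is
$$
\phi_N^*\doteq\inf\{\phi_N:\ \psi_N\ge1-\epsilon\}.\tag{P1}
$$
The max-min divergence of the model is
$$
D^*\doteq\max_{\alpha}\min_{j\neq0}\sum_u\alpha(u)D(p_0^u\|p_j^u),
$$
where $\alpha$ ranges over distributions on $\mathcal U$. Let $\alpha^*$ be a maximizer.

**Definition 1.** Let $\Phi_N(\delta,\epsilon)$ be the supremum of $\phi_N^*$ over all models with $D^*\ge\delta$. Let $\Phi_N^{\rm ol}(\delta,\epsilon)$ be the same supremum when (P1) is restricted to open-loop strategies.

**Definition 2.** A *score* for a null law $p_0$ is an $\mathbb R^d$-valued function $\xi$ of the observation with mean zero and identity covariance under $p_0$. The *strength* of a law $p$ is $x(p)\doteq\frac12|\mathbb E_p\xi|^2$.

For $p_0\in\mathcal P$, a score is obtained by completing the constant function to an orthonormal basis $1,\xi_1,\dots,\xi_d$ of $L^2(p_0)$. Then $|\xi|^2\le1/b$ and $2x(p)=\mathbb E_0(p/p_0-1)^2$. For $z\ge b-1$ we have $-\log(1+z)\le-z+z^2/2+C|z|^3$. Taking $z=p/p_0-1$ gives, for all $p\in\mathcal P$,
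$$
D(p_0\|p)\le G(x(p)),\qquad G(x)\doteq x+C_0x^{3/2},\tag{1}
$$
where $C_0$ depends only on $b$.

The constant in our results is
$$
\kappa_d\doteq\tfrac12\,\mathbb E(\chi_d^2-d)_+=\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}.\tag{2}
$$
The equality holds because the chi-squared density $f_d$ satisfies $(vf_d(v))'=(d-v)f_d(v)/2$. Thus $\kappa_1=1/\sqrt{2\pi e}$, $\kappa_2=1/e$, and $\kappa_d\sim\sqrt{d/(4\pi)}$ for large $d$.

### C. Main Results

*1) Adaptive strategies.*

**Theorem 1.** For each $\gamma\in(0,\frac12)$ there are $\delta_0,c>0$, depending only on $d,b,\gamma$, with the following property. Suppose that
$$
\delta<\delta_0,\qquad \lambda\doteq\frac{N\delta}{\kappa_d\log(1/\delta)}\ge\gamma,\qquad e^{-cN\delta}\le\epsilon\le1-\gamma .
$$
Then
$$
(1-\gamma)\lambda\le\log\frac{1-\epsilon}{\Phi_N(\delta,\epsilon)}\le(1+\gamma)\lambda .
$$
The error bound is achieved against each alternative separately, by a strategy that depends on the model only through the null laws $p_0^u$ and the design $\alpha^*$.

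*Proof sketch:* An average divergence $\delta$ may come from a fraction $\delta/x$ of experiments of strength $x$, for any $x$ between $\delta$ and a constant. The agent must guard against all these scales. It draws an experiment from $\alpha^*$ and repeats it only while a chi-squared statistic exceeds its null mean. We arrange that the repetition never ends with probability proportional to the strength. For the converse, we spread the divergence evenly over the scales. We then bound the evidence gained in each step by a potential built from Brownian last-exit times. See Section III. ∎

The theorem covers constant error probabilities, the regime $N\to\infty$ with subexponential $\epsilon$ studied in [1], and the horizons in between. In particular, the exponent that is valid uniformly over models is about $D^*/(\kappa_d\log(1/D^*))$, rather than $D^*$.

*2) Open-loop strategies.*

**Theorem 2.** For each $\gamma\in(0,\frac12)$ there is $\delta_0>0$, depending only on $d,b,\gamma$, with the following property. Suppose that
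$$
\delta<\delta_0,\qquad \lambda\doteq\frac{2N\delta}{\log^2(1/\delta)}\ge\gamma,\qquad \gamma\le\epsilon\le1-\gamma .
$$
Then
$$
(1-\gamma)\lambda\le\log\frac{1-\epsilon}{\Phi^{\rm ol}_N(\delta,\epsilon)}\le(1+\gamma)\lambda .
$$

*Proof:* See Section IV. ∎

Adaptivity therefore shortens the worst-case horizon by a factor asymptotic to $\log(1/\delta)/(2\kappa_d)$.

*3) Smooth anomalies.* Let the experiments be the points $u\in[0,1]^k$, and let the observation $Y\in\{-1,1\}$ have mean $f(u)$. The null is $f\equiv0$. The alternatives are all $f:[0,1]^k\to[-1,1]$ with Hölder norm $\|f\|_{C^\beta}\le H$ and with $\|f\|_2\ge\varrho$. Let $N^*(\varrho)$ be the least horizon at which some strategy has $\psi_N\ge1-\epsilon$ and $\mathbb P_f[\hat X=0]\le\phi$ for every alternative.

**Theorem 3.** Fix $k\ge1$, $\beta,H>0$, and $\epsilon,\phi>0$ with $\epsilon+\phi<1$. As $\varrho\to0$,
$$
N^*(\varrho)\sim\frac{4k}{(2\beta+k)\sqrt{2\pi e}}\cdot\frac{\log(1/\varrho)}{\varrho^2}\cdot\log\frac{1-\epsilon}{\phi}.
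$$

*Proof:* See Section V. ∎

The classical rate for uniformly spread observations is $\varrho^{-2-k/(2\beta)}$ [14]. With an adaptive design, smoothness and dimension affect only the constant.

**Remark 1.** Theorem 1 also applies to the symmetric problem of [1]. Suppose every hypothesis has max-min divergence at least $\delta$, and some procedure guesses the truth with probability at least $1-\epsilon$ in $N_0$ steps. Verify the guess for $N$ further steps. The correct-inference probability is then at least $1-\epsilon-e^{-cN\delta}$. The misclassification probability is at most $e^{-(1-\gamma)\lambda}$, whatever the value of $M$.

## III. Analysis of Adaptive Strategies

It suffices to prove Theorems 1 and 2 with $O(\gamma)$ in place of $\gamma$ in their conclusions, since decreasing $\gamma$ only relaxes the conditions $\lambda\ge\gamma$ and $\gamma\le\epsilon\le1-\gamma$.

### A. Reduction to Independent Components

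In the lower bounds, $p_0$ is the uniform distribution on $\mathcal Y$. For a distribution $\nu$ on $\mathcal P$, a *$\nu$-system* has $K$ experiments. Under the null, each has law $p_0$. Under the alternative, their laws are drawn independently from $\nu$ and then stay fixed.

The log-likelihood ratio of the null to the alternative, which is the confidence increment of [1], equals
$$
\mathcal C_N=-\sum_u\log\int\prod_{n\le N:\,U_n=u}\frac{p(Y_n)}{p_0(Y_n)}\,\nu(dp).\tag{3}
$$
Since $\phi_N=\mathbb E_0[e^{-\mathcal C_N};\hat X=0]$, every strategy satisfies, for every $\theta$,
$$
\phi_N\ge e^{-\theta}\big(\psi_N-\mathbb P_0[\mathcal C_N>\theta]\big).\tag{4}
$$

**Lemma 1.** Suppose that $\int D(p_0\|p)\,\nu(dp)>\delta$, and that $\mathbb P_0[\mathcal C_N>\theta]\le\eta$ for every $K$ and every strategy. Then $\Phi_N(\delta,\epsilon)\ge e^{-\theta}(1-\epsilon-\eta)$. The same holds for $\Phi_N^{\rm ol}$ if the hypothesis is restricted to open-loop strategies.

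*Proof:* Round each of the $K$ laws to a finite subset of $\mathcal P$, moving it by at most $\iota$ in total variation. Condition on the event that the average of the $K$ rounded divergences is at least $\delta$. This gives a finite model, and the uniform design shows that its max-min divergence is at least $\delta$.

For small $\iota$, the conditioning event has probability tending to one as $K\to\infty$. Under any strategy, rounding and conditioning change $\phi_N$ by at most $N\iota$ plus the probability of the complementary event. Apply (4), let $K\to\infty$, and then let $\iota\to0$. ∎

### B. Strategy-Independent Lower Bound

Let $0<x_0<x_1$ and $a>0$ depend on $\delta$ in such a way that
$$
x_1\to0,\qquad \sqrt{x_1}\,\log(1/x_0)\to0,\qquad a/x_0\to0 .\tag{5}
$$
Fix a score $\xi$ for $p_0$. Put
$$
\sigma\doteq1-C_1\sqrt{x_1},\qquad J(\mu)\doteq\log\mathbb E_0e^{\sigma\mu\cdot\xi},\qquad p_\mu\doteq p_0\,e^{\sigma\mu\cdot\xi-J(\mu)} .
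$$
We have $J(\mu)=\sigma^2|\mu|^2/2+O(|\mu|^3)$. We can therefore choose the constant $C_1$ so that
$$
J(\mu)\le|\mu|^2/2\qquad\text{whenever }|\mu|^2\le2x_1.\tag{6}
$$
For such $\mu$, the law $p_\mu$ lies in $\mathcal P$. Both $D(p_0\|p_\mu)=J(\mu)$ and $x(p_\mu)$ equal $(1+o(1))|\mu|^2/2$.

Define $\nu$ as follows. Draw $x$ from the sub-probability density $a/x^2$ on $[x_0,x_1]$, draw $\mu$ uniformly from the sphere $|\mu|^2=2x$, and use $p_\mu$. With the remaining probability, use $p_0$. Then
$$
\int D(p_0\|p)\,\nu(dp)=(1+o(1))\,a\log(x_1/x_0),\tag{7}
$$
and the mean strength has the same asymptotic value. Write $\mathbb E^{(x)}$ for the average over the sphere, and define
$$
\Lambda(z,t)\doteq\int_{x_0}^{x_1}\mathbb E^{(x)}\big[e^{\mu\cdot z-xt}\big]\frac{dx}{x^2}.
$$

The main step is to find a minorant of $\Lambda$ that starts at nearly the same value and can only decrease slowly.

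**Lemma 2 (Potential).** There is a function $V(z,n)$, defined for $z\in\mathbb R^d$ and integers $n\ge0$, such that:

(a) $0\le V\le\Lambda$;

(b) $V(0,0)=\Lambda(0,0)-o(1)$;

(c) for all $z,n$, and $Y\sim p_0$, the increment $\Delta\doteq V(z+\sigma\xi(Y),n+1)-V(z,n)$ satisfies
$$
\mathbb E_0\Delta\ge-\frac{1+2\gamma}{\kappa_d},\qquad|\Delta|\le Cx_0^{-1/2}.
$$

*Proof:* See Appendix A. ∎

**Proposition 1.** In the $\nu$-system, for every $K$, every $N$ and every strategy,
$$
\mathbb P_0\Big[\mathcal C_N>(1+4\gamma)\frac{Na}{\kappa_d}\Big]\le\frac{C}{Nx_0}.
$$
By (5), the right side is $o(1)$ whenever $Na$ is bounded away from zero.

*Proof:* Let $\pi\doteq a\Lambda(0,0)\le a/x_0$ be the probability that a component is not nominal. Say that an experiment is in state $(z,n)$ if it has been used $n$ times and $z$ is the sum of the resulting values $\sigma\xi(Y)$. By (6), its integral in (3) is at least $1-\pi+a\Lambda(z,n)$. By (a), it therefore contributes at most
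$$
\Psi(z,n)\doteq-\log\big(1-\pi+aV(z,n)\big).
$$
Unused experiments contribute zero. By (a) and (b), $0\le\Psi(0,0)=o(a)$.

At most $N$ experiments are used. Telescoping $\Psi$ along each of them gives
$$
\mathcal C_N\le N\Psi(0,0)-\sum_{i=1}^N\log(1+\eta_i),\qquad \eta_i\doteq\frac{a\Delta_i}{1-\pi+aV_i}.
$$
Here $V_i$ is the potential of experiment $U_i$ just before time $i$, and $\Delta_i$ is its increment.

By (c), $\eta_i^2\le Ca^2/x_0=o(a)$, and hence $-\log(1+\eta_i)\le-\eta_i+\eta_i^2$. Given the past and $U_i$, the null mean of $-\eta_i$ is at most $(1+2\gamma)a/(\kappa_d(1-\pi))$. Thus $\mathcal C_N$ is at most $(1+3\gamma)Na/\kappa_d$ plus a centered martingale of variance at most $CNa^2/x_0$. Chebyshev's inequality completes the proof. ∎

For the converse in Theorem 1, take
$$
x_0=\delta^{1-\gamma},\qquad x_1=\delta^\gamma,\qquad a=\frac{\delta}{(1-3\gamma)L}.
$$
Then (5) holds, the mean divergence (7) exceeds $\delta$, and $Na/\kappa_d=\lambda/(1-3\gamma)$. Lemma 1 and Proposition 1 give
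$$
\Phi_N(\delta,\epsilon)\ge(1-\epsilon-o(1))\,e^{-(1+O(\gamma))\lambda}.
$$
Since $1-\epsilon\ge\gamma$ and $\lambda\ge\gamma$, the term $o(1)$ can be absorbed into the exponent.

### C. Achievability

In this subsection we assume only that each experiment has a score with $|\xi|\le R$. Constants may depend on $R$. The size of the alphabet and the finiteness of the model play no further role.

Consider repeated uses of one experiment, with scores $\xi^{(1)},\xi^{(2)},\dots$. For $n\ge2$ define
$$
T_n\doteq\frac1{n(n-1)}\sum_{i<l\le n}\xi^{(i)}\cdot\xi^{(l)} .
$$
Then $\mathbb E_pT_n=x(p)$ and $|T_n|\le R^2/2$. Put
$$
h(t)\doteq\big(G(t_+)-\gamma\delta\big)_+,\qquad A\doteq G(R^2/2),\qquad q_n\doteq h(T_n)/A\in[0,1].
$$
For $n\ge3$, let $\bar q_n$ be the average of the $n$ values of $q_{n-1}$ obtained by deleting one of the first $n$ observations. The statistic $T_n$ is the average of its leave-one-out versions, and $h$ is convex. Hence $q_n\le\bar q_n$.

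**Definition 3 (Run).** Perform the experiment twice, and continue with probability $q_2$. After observation $n\ge3$, continue with probability $q_n/\bar q_n$, where $0/0=0$. Let $\tau\le\infty$ be the number of observations in the run.

For observations $\pm1$ that are fair under the null, a run can continue only while their sum exceeds $\sqrt n$ in absolute value.

**Lemma 3.** Under every law $p$ and for every $n\ge2$, we have $\mathbb P_p[\tau>n]=\mathbb E_pq_n$. Consequently,
$$
\mathbb P_p[\tau=\infty]\ge\frac{G(x(p))-\gamma\delta}{A}.
$$

*Proof:* Construct the run from an infinite i.i.d. sequence, and let $\mathcal T_n$ be the unordered collection of its first $n$ terms. We claim that $\mathbb P_p[\tau>n\mid\mathcal T_n]=q_n$. This holds for $n=2$ by definition.

Assume it for $n-1$. Since $Y_n$ is independent of the past,
$$
\mathbb P_p[\tau>n-1\mid\mathcal T_{n-1},Y_n]=q_{n-1}.
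$$
Given $\mathcal T_n$, the observation $Y_n$ is a uniformly chosen member of that collection. Thus $\mathbb P_p[\tau>n-1\mid\mathcal T_n]=\bar q_n$. The continuation probability is a function of $\mathcal T_n$, and multiplying by it proves the claim.

Jensen's inequality now gives $\mathbb P_p[\tau>n]\ge h(x(p))/A$. Let $n\to\infty$. ∎

**Lemma 4.** For some $\theta=c\delta$,
$$
\mathbb E_0e^{\theta\tau}\le\exp\{\theta(1+\gamma)\kappa_dL/A\}.
$$

*Proof:* See Appendix B. ∎

The strategy performs successive runs on experiments drawn independently from a design $\alpha$. It declares $0$ if and only if the first
$$
r\doteq\Big\lfloor\frac{NA}{(1+2\gamma)\kappa_dL}\Big\rfloor
$$
runs have ended by time $N$.

**Proposition 2.** Let $\lambda=N\delta/(\kappa_dL)\ge\gamma$. This strategy has $\psi_N\ge1-e^{-cN\delta}$. Moreover,
$$
\mathbb P_j[\hat X=0]\le e^{-(1-4\gamma)\lambda}
$$
for every alternative with $\int G(x(p_j^u))\,\alpha(du)\ge\delta$.

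*Proof:* The run lengths are independent. By Lemma 4,
$$
\mathbb P_0\Big[\sum_{i\le r}\tau_i>N\Big]\le\exp\Big\{-\theta N\Big(1-\frac{1+\gamma}{1+2\gamma}\Big)\Big\}\le e^{-cN\delta}.
$$
Under $j$, Lemma 3 shows that each run is infinite with probability at least $(1-\gamma)\delta/A$. Declaring $0$ requires all $r$ runs to be finite, which has probability at most $e^{-r(1-\gamma)\delta/A}$. Finally,
$$
r(1-\gamma)\delta/A\ge(1-3\gamma)\lambda-\delta/A\ge(1-4\gamma)\lambda .\qquad∎
$$

By (1), Proposition 2 applies to every model with $D^*\ge\delta$, with $\alpha=\alpha^*$ and $R=b^{-1/2}$. Put $\epsilon_0=e^{-cN\delta}$. Then $\epsilon_0\le\epsilon$, and $\epsilon_0=o(1)$ because $N\delta\ge\gamma\kappa_dL$.

Retain each declaration of $0$ with probability $(1-\epsilon)/(1-\epsilon_0)$, and otherwise abstain. The resulting strategy is feasible in (P1) and has error at most $(1-\epsilon)e^{-(1-5\gamma)\lambda}$. This completes the proof of Theorem 1.

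## IV. Analysis of Open-Loop Strategies

An open-loop strategy cannot abandon an experiment that looks nominal. To recognize an experiment of strength $x$ among about $x/\delta$ nominal ones, it must repeat each about $\log(x/\delta)/x$ times. Summing over scales gives the factor
$$
\int_\delta^1\log(x/\delta)\,\frac{dx}x=\frac{L^2}2 .
$$
The next two propositions make this precise. In both, $\lambda=2N\delta/L^2\ge\gamma$.

**Proposition 3.** There is a distribution $\nu$ with mean divergence greater than $\delta$ such that, uniformly over $K$ and over open-loop strategies,
$$
\mathbb P_0[\mathcal C_N>(1+O(\gamma))\lambda]=o(1).
$$

*Proof:* See Appendix C. ∎

**Proposition 4.** Every model with $D^*\ge\delta$ admits an open-loop strategy with $\psi_N\ge1-o(1)$ and
$$
\mathbb P_j[\hat X=0]\le e^{-(1-O(\gamma))\lambda}\qquad\text{for all }j\ne0 .
$$

*Proof:* See Appendix D. ∎

Proposition 3 and Lemma 1 give the converse in Theorem 2. Proposition 4, followed by the random retention step of Section III-C, gives achievability.

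## V. An Example: Detecting a Smooth Anomaly

We now prove Theorem 3. Put $\delta=\varrho^2/2$ and $\vartheta=k/(2\beta+k)$. The assertion is
$$
N^*\sim\frac{\kappa_1\vartheta L}{\delta}\log\frac{1-\epsilon}{\phi}.\tag{8}
$$
The factor $\vartheta$ appears because smoothness excludes tall, narrow anomalies and so shortens the range of relevant strengths.

*1) Lower bound.* Use the distribution $\nu$ of Section III-B with $d=1$, score $\xi(Y)=Y$, and
$$
x_0=\delta^{1-\gamma},\qquad x_1=\delta^{1-\vartheta+\gamma},\qquad a=\frac{\delta}{(1-2\gamma)(\vartheta-2\gamma)L}.
$$
Condition (5) holds. Divide the cube into $K=m^k$ equal cells, where $m=\lceil\delta^{-1/(2\beta+k)}\rceil$. Fix a smooth function $0\le\varphi\le1$, supported in the open unit cube, with $\int\varphi^2\ge1-\gamma$. Let $\varphi_i$ be its copy on cell $i$.

Draw $K$ laws independently from $\nu$, let $f_i$ be their means, and put $f=\sum_if_i\varphi_i$. Then
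$$
\|f\|_{C^\beta}\le C\sqrt{x_1}\,m^\beta=o(1).
$$
By (7), the average $K^{-1}\sum_if_i^2/2$ has mean $(1+o(1))\delta/(1-2\gamma)$. Its variance is at most $Cx_1\delta/K\le C\delta^{2+\gamma}$. Hence $f$ is an admissible alternative with probability $1-o(1)$.

An observation at a point $u$ of cell $i$ can be simulated in the $\nu$-system. Perform experiment $i$, keep the result with probability $\varphi_i(u)$, and otherwise replace it by a fair sign. When $Na$ is bounded away from zero, (4) and Proposition 1 show that every feasible strategy has
$$
\phi\ge(1-\epsilon)e^{-(1+4\gamma)Na/\kappa_1}-o(1).
$$
Feasibility is monotone in $N$, so this also excludes shorter horizons. Letting $\gamma\to0$ gives the lower bound in (8).

*2) Achievability.* If $\|f\|_{C^\beta}\le H$ and $\|f\|_\infty=t$, then $|f|\ge t/2$ on a set of measure at least $ct^{k/\beta}$. For $\beta\le1$ this follows from the Hölder condition. For $\beta>1$ it follows from the standard interpolation inequality
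$$
\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}.
$$
Let $\bar f=C_2\delta^{\beta/(2\beta+k)}$, with $C_2$ large. Considering the cases $t\le\bar f$ and $t>\bar f$ shows that every alternative satisfies
$$
\int\min\{f^2,\bar f^2\}\ge2\delta.\tag{9}
$$

Treat a block of $n_0=\lfloor\gamma^2/\bar f^2\rfloor$ observations at one point as a single experiment. Let $Z$ be their sum divided by $\sqrt{n_0}$. Clip $Z$ to $[-\sqrt{3/\gamma},\sqrt{3/\gamma}]$ and normalize the result to have unit null variance. Since $\mathbb E_0Z^4\le3$, this gives a score $\xi$ with $|\xi|\le C$ and $\mathbb E_0[\xi Z]\ge1-\gamma$.

Put $s=\sqrt{n_0}f(u)$. The likelihood ratio of a block is $\ell=\prod_i(1+f(u)Y_i)$. For $|s|\le1$,
$$
\mathbb E_0(\ell-1-sZ)^2=(1+f(u)^2)^{n_0}-1-s^2\le s^4 .
$$
By Cauchy–Schwarz, $\mathbb E_f\xi\ge(1-2\gamma)s$ for $0\le s\le\gamma$. Also, $\mathbb E_f\xi$ is odd and nondecreasing in $f(u)$. The strength of a block is therefore at least
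$$
\tfrac12(1-2\gamma)^2n_0\min\{f(u)^2,\bar f^2\}.
$$
By (9), its integral is at least $\delta'\doteq(1-2\gamma)^2n_0\delta$, and $\log(1/\delta')\sim\vartheta L$.

Apply Proposition 2 to the blocks, with $\alpha$ the Lebesgue measure, separation $\delta'$ and horizon $\lfloor N/n_0\rfloor$. After random retention, the error is at most
$$
(1-\epsilon)\exp\Big\{-(1-O(\gamma))\frac{N\delta}{\kappa_1\vartheta L}\Big\}.
$$
This gives the upper bound in (8) and proves Theorem 3.

## VI. Conclusion

We determined what Chernoff's max-min divergence guarantees in fixed-horizon testing when the numbers of hypotheses and experiments are unrestricted. The worst-case cost is a factor $\kappa_d\log(1/D^*)$ with adaptivity and $\frac12\log^2(1/D^*)$ without it. The same strategy and potential give the sharp sample complexity of adaptive detection over Hölder classes. The constants are asymptotic in small separation, with the alphabet fixed. Theorems 1 and 2 are worst-case statements, and a particular model may be easier, as Theorem 3 illustrates.

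## Appendix A: Proof of Lemma 2

Under $\mathbb E$, let $W$ be a standard Brownian motion in $\mathbb R^d$ started at zero. Under $\mathbb E^{(x)}$, give it a drift $\mu$ drawn uniformly from the sphere $|\mu|^2=2x$.

*1) Last-exit times.* For $v>d$, let
$$
\zeta_v\doteq\sup\{t>0:|W_t|^2\le vt\}.
$$
Under $\mathbb E^{(x)}$, the inverted process $\tilde W_s=sW_{1/s}$ is a driftless Brownian motion started at $\mu$. The variable $\varsigma=1/\zeta_v$ is the first time at which $|\tilde W_s|^2\le vs$. Optional stopping for $|\tilde W_s|^2-ds$ gives $(v-d)\,\mathbb E^{(x)}[\varsigma\wedge s]\le2x$ for every $s$. Hence
$$
\mathbb E^{(x)}[1/\zeta_v]\le\frac{2x}{v-d}.\tag{10}
$$
In particular, $0<\zeta_v<\infty$ and $|W_{\zeta_v}|^2=v\zeta_v$ almost surely.

By Brownian scaling, the law of $\zeta_v$ under $\mathbb E^{(x)}$ is that of $\zeta_v/x$ under $\mathbb E^{(1)}$. For $F\ge0$, the substitution $t=\zeta_v/x$ gives
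$$
\int_{x_0}^{x_1}\mathbb E^{(x)}F(\zeta_v)\frac{dx}{x^2}=\int_0^\infty F(t)\,m_v(t)\,dt,\qquad m_v(t)\doteq\mathbb E^{(1)}\big[\zeta_v^{-1};\ x_0t\le\zeta_v\le x_1t\big].\tag{11}
$$
By (10), $m_v(t)\le\min\{2/(v-d),\,1/(x_0t)\}$. By dominated convergence, $m_v(t)\to0$ as $x_1\to0$ for fixed $v$ and $t$.

*2) Randomizing the boundary.* By (2), we can choose $\bar v<\infty$ such that
$$
\kappa'\doteq\tfrac12\mathbb E[\chi_d^2-d;\ d<\chi_d^2\le\bar v]\ge\frac{\kappa_d}{1+\gamma}.
$$
Put $g(v)=(v-d)\mathbf 1\{d<v\le\bar v\}/(2\kappa')$. Draw $v$ independently of the path, with density $g$ relative to the law of $\chi_d^2$, and let $\zeta=\zeta_v$. Define
$$
\omega(z,t)\doteq g(v)\,m_v(t)\quad\text{at }v=|z|^2/t,
$$
with $\omega=0$ where $g=0$. Then
$$
0\le\omega(z,t)\le\min\Big\{\frac{1+\gamma}{\kappa_d},\ \frac{C}{x_0t}\Big\},\tag{12}
$$
and $\omega\to0$ pointwise as $\delta\to0$.

Given $v$ and $\zeta$, rotation invariance makes $W_\zeta$ uniform on its sphere. Without drift, $|W_t|^2/t$ is chi-squared, and the direction of $W_t$ is uniform and independent of it. Thus (11) yields, for every $F\ge0$,
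$$
\int_{x_0}^{x_1}\mathbb E^{(x)}F(W_\zeta,\zeta)\frac{dx}{x^2}=\int_0^\infty\mathbb E\big[F(W_s,s)\,\omega(W_s,s)\big]ds.\tag{13}
$$

*3) A minorant of $\Lambda$.* Define
$$
V_0(z,t)\doteq\int_0^\infty\mathbb E\,\omega(z+W_s,t+s)\,ds.
$$
Taking $F=1$ in (13) gives $V_0(0,0)=\Lambda(0,0)$.

Fix $t>0$ and a bounded function $F\ge0$ on $\mathbb R^d$. For $s>t$ let
$$
F^*(z,s)\doteq\mathbb E\,F\big(tz/s+\sqrt{t(1-t/s)}\,W_1\big).
$$
This is the Brownian bridge expectation of $F(W_t)$ given $W_s=z$. By the strong Markov property of $\tilde W$ at time $1/\zeta$,
$$
\mathbb E^{(x)}[F^*(W_\zeta,\zeta);\zeta>t]=\mathbb E^{(x)}[F(W_t);\zeta>t].
$$
Together with (13), this gives
$$
\begin{aligned}
\mathbb E[F(W_t)V_0(W_t,t)]
&=\int_t^\infty\mathbb E[F^*(W_s,s)\,\omega(W_s,s)]\,ds\\
&=\int_{x_0}^{x_1}\mathbb E^{(x)}[F(W_t);\zeta>t]\frac{dx}{x^2}\\
&\le\int_{x_0}^{x_1}\mathbb E^{(x)}F(W_t)\frac{dx}{x^2}
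=\mathbb E[F(W_t)\Lambda(W_t,t)].
\end{aligned}
$$
Hence $V_0(\cdot,t)\le\Lambda(\cdot,t)$ almost everywhere, for each $t>0$.

*4) Smoothing.* For a constant $t_0\ge1$ chosen below, set
$$
V(z,n)\doteq\mathbb E\,V_0(z+W_{t_0},n+t_0)=\int_{t_0}^\infty\mathbb E\,\omega(z+W_s,n+s)\,ds .
$$
Since $\mathbb E\Lambda(z+W_{t_0},n+t_0)=\Lambda(z,n)$, property (a) follows. Dominated convergence gives (b), because
$$
\Lambda(0,0)-V(0,0)=\int_0^{t_0}\mathbb E\,\omega(W_s,s)\,ds=o(1).
$$

Derivatives of order $i$ of the density of $W_s$ have $L^1$ norm at most $Cs^{-i/2}$. By (12), for $i=1,2,3$,
$$
\|\nabla_z^iV\|_\infty\le C\int_{t_0}^\infty s^{-i/2}\min\{1,(x_0s)^{-1}\}\,ds .
$$
Therefore, with $C$ independent of $t_0$,
$$
\|\nabla V\|_\infty\le Cx_0^{-1/2},\qquad\|\nabla^2V\|_\infty\le C\log(1/x_0),\qquad\|\nabla^3V\|_\infty\le Ct_0^{-1/2}.\tag{14}
$$

*5) One step.* The definition of $V$ and (12) give
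$$
0\le V(z,n)-\mathbb E\,V(z+W_1,n+1)=\int_{t_0}^{t_0+1}\mathbb E\,\omega(z+W_s,n+s)\,ds\le\frac{1+\gamma}{\kappa_d}.\tag{15}
$$
The vectors $\sigma\xi$ and $W_1$ are centered and have bounded third moments. Their covariances differ by at most $C\sqrt{x_1}$. Taylor's formula and (14) give
$$
\big|\mathbb E_0V(z+\sigma\xi,n+1)-\mathbb E\,V(z+W_1,n+1)\big|\le C\sqrt{x_1}\log(1/x_0)+Ct_0^{-1/2}.
$$
Choose $t_0$ so that the last term is at most $\gamma/(2\kappa_d)$. The first term is $o(1)$ by (5). With (15), this proves the mean bound in (c). The bound on $|\Delta|$ follows from (15), the gradient bound in (14), and the boundedness of $\xi$. ∎

## Appendix B: Proof of Lemma 4

Let $S_n=\sum_{i\le n}\xi^{(i)}$. Then
$$
2n(n-1)T_n=|S_n|^2-\sum_{i\le n}|\xi^{(i)}|^2.\tag{16}
$$
Thus $nT_n\le|S_n|^2/n$. Hoeffding's inequality, applied to each coordinate, gives
$$
\mathbb P_0[nT_n>t]\le Ce^{-ct}\qquad(t\ge0).\tag{17}
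$$
Since $T_n$ is bounded, $h(T_n)\le CT_n\mathbf 1\{T_n>c\delta\}$. By Lemma 3 and (17), there is $\theta=c\delta$ such that
$$
\mathbb P_0[\tau>n]\le\frac Cn\,e^{-2\theta n}\qquad(n\ge1).\tag{18}
$$

Along any sequence of null laws and scores bounded by $R$, the Lindeberg central limit theorem and (16) show that $2nT_n$ converges in law to $\chi_d^2-d$. By (17), the positive parts are uniformly integrable. Hence $n\mathbb E_0(T_n)_+\to\kappa_d$ uniformly. Also $\mathbb E_0(T_n)_+^{3/2}\le Cn^{-3/2}$. Lemma 3 now gives
$$
\sum_{0\le n\le1/\delta}\mathbb P_0[\tau>n]\le(\kappa_d+o(1))\frac LA .
$$
By (18), both
$$
\sum_{n\le1/\delta}(e^{\theta n}-1)\mathbb P_0[\tau>n]\qquad\text{and}\qquad\sum_{n>1/\delta}e^{\theta n}\mathbb P_0[\tau>n]
$$
are at most $C$. Therefore
$$
\mathbb E_0e^{\theta\tau}=1+(e^\theta-1)\sum_{n\ge0}e^{\theta n}\mathbb P_0[\tau>n]\le1+\theta(1+\gamma)\frac{\kappa_dL}{A}.\qquad∎
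$$

## Appendix C: Proof of Proposition 3

Let $p_x^\pm=p_0(1\pm\sqrt{2x}\,\xi_1)$, where $\xi_1$ is the first coordinate of the score. Draw $x$ from the sub-probability density
$$
w(x)=\frac{a\log(x/\delta)}{x^2}\,\mathbf 1\{\delta^{1-\gamma}\le x\le\delta^\gamma\},\qquad a=\frac{2\delta}{(1-3\gamma)L^2},
$$
and use $p_x^+$ or $p_x^-$ with equal probability. Otherwise use $p_0$. This defines $\nu$.

We have $D(p_0\|p_x^\pm)=(1+o(1))x$ and $\int xw(x)\,dx=\delta(1-2\gamma)/(1-3\gamma)$. The mean divergence thus exceeds $\delta$. The total mass satisfies $\pi\doteq\int w\le aL\delta^{\gamma-1}\le\delta^\gamma$.

*1) One experiment.* Suppose an experiment is used a fixed number $n\ge1$ of times. Let $\ell_x$ be the average of the likelihood ratios of $p_x^+$ and $p_x^-$ to $p_0$ on these observations. Norms below are taken under the null. We have
$$
\mathbb E_0\ell_x^2=\tfrac12\big[(1+2x)^n+(1-2x)^n\big]\le\cosh(2nx).
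$$
Taylor's formula also gives $\|\ell_x\|_{1+\gamma}\le\exp(\gamma nx+Cnx^{3/2})$. Use the first bound when $nx\le1$ and the second otherwise. It follows that
$$
\|\ell_x-1\|_{1+\gamma}\le Cnx\,e^{\gamma nx}\qquad\text{if }nx\le L\text{ and }x\le\delta^\gamma.\tag{19}
$$

We claim that the integral in (3) for this experiment is at least $1-\pi_n+Z$, for a number $\pi_n\in[0,\pi]$ and a variable $Z\ge\pi_n-\pi$ satisfying
$$
\pi_n\le(1+2\gamma)an,\qquad\mathbb E_0Z=0,\qquad\mathbb E_0|Z|^{1+\gamma}=o(an),\tag{20}
$$
uniformly in $n$.

If $n\delta>\delta^{\gamma/2}$, then $\pi\le an$, and we take $\pi_n=\pi$ and $Z=0$.

Otherwise, put $T=\log(1/(n\delta))\in[\gamma L/2,L]$ and $\bar x=(1-\gamma)T/n$. Take
$$
\pi_n=\int_{x>\bar x}w(x)\,dx,\qquad Z=\int_{x\le\bar x}(\ell_x-1)w(x)\,dx .
$$
The lower bound on the integral follows by discarding the likelihood ratios with $x>\bar x$. Next,
$$
\pi_n\le a\,\frac{1+\log(\bar x/\delta)}{\bar x}\le an\,\frac{1+T+\log T}{(1-\gamma)T}\le(1+2\gamma)an .
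$$
Minkowski's inequality and (19) give $\|Z\|_{1+\gamma}\le C(n\delta)^{1-\gamma+\gamma^2}$. Hence
$$
\mathbb E_0|Z|^{1+\gamma}\le C(n\delta)^{1+\gamma^3}\le Cn\delta^{1+\gamma^4/2}=o(an).
$$
This proves (20).

*2) Summing over experiments.* Condition on $U_{1:N}$, and let $n_u$ be the number of uses of experiment $u$. The corresponding variables $Z_u$ are independent under the null. For $y\ge-1/2$ we have $-\log(1+y)\le-y+C|y|^{1+\gamma}$. Since $\pi_{n_u}^\gamma=o(1)$, it follows that
$$
\mathcal C_N\le(1+3\gamma)aN-\sum_uZ_u+C\sum_u|Z_u|^{1+\gamma}.
$$
For independent centered variables and $1\le s\le2$, the von Bahr–Esseen inequality [21] states that $\mathbb E|\sum_uZ_u|^s\le2\sum_u\mathbb E|Z_u|^s$. By (20), the right side is $o(aN)$ for $s=1+\gamma$. Since $aN=\lambda/(1-3\gamma)\ge\gamma$, Markov's inequality applied to both sums gives
$$
\mathbb P_0[\mathcal C_N>(1+5\gamma)aN]=o(1).
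$$
The bound is uniform in $U_{1:N}$. ∎

## Appendix D: Proof of Proposition 4

Let $S_n$ be a sum of $n$ scores from one experiment. Choose a constant $x_*>0$ so small that $G(x)\le(1+\gamma)x$ for $x\le x_*$, and
$$
\mathbb P_0[|S_n|^2\ge2nt]\le Ce^{-(1-\gamma)t}\qquad(0\le t\le x_*n).\tag{21}
$$
To obtain (21), take a finite set of unit vectors $v$ with $\max_vv\cdot z\ge\sqrt{1-\gamma/2}\,|z|$ for all $z$. Then apply Bernstein's inequality to each $v\cdot S_n$.

*1) The design.* Let $x_i=\gamma\delta(1+\gamma)^i$ for $0\le i\le I$, where $I$ is the largest index with $x_I\le x_*$. Put
$$
t_i=\frac{\log(x_i/x_0)+\gamma L}{1-\gamma},\qquad n_i=\Big\lceil\frac{(1+\gamma)t_i}{x_i}\Big\rceil .
$$
Set $w_0=x_0$, $w_i=x_i-x_{i-1}$ for $0<i<I$, and $w_I=\log(1/b)$.

At level $i$, draw $\lceil mw_i\rceil$ experiments independently from $\alpha^*$, where $m$ is chosen next. Repeat each of them $n_i$ times, and record an alarm if $|S_{n_i}|^2\ge2n_it_i$. Let $Z$ be the total number of alarms. Declare $0$ if and only if $Z\le\gamma^2\lambda$.

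For $0<i<I$ we have $w_i/x_i\le\log(1+\gamma)$. Also $I\log(1+\gamma)\le L+C$. The number of observations is therefore at most
$$
m\sum_iw_in_i+\sum_in_i\le(1+O(\gamma))\frac{mL^2}{2}+\frac{CL}{\delta}.
$$
The last term is $o(N)$, since $\lambda\ge\gamma$. The design thus fits within the horizon for some $m$ with $m\delta=(1-O(\gamma))\lambda$.

*2) Under the null.* We have $\lceil mw_i\rceil\le Cmx_i$. By (21), each trial at level $i$ raises an alarm with probability at most $C\delta^\gamma x_0/x_i$. Hence $\mathbb E_0Z\le CL\delta^\gamma m\delta=o(\lambda)$. Markov's inequality gives $\psi_N\ge1-o(1)$.

*3) Under an alternative.* If the drawn experiment has strength $x\ge x_i$, then $|\mathbb E_jS_{n_i}|^2\ge2(1+\gamma)n_it_i$. By Chebyshev's inequality, it raises an alarm with probability at least $1-C/t_i=1-o(1)$.

An experiment of strength $x$ and divergence $D$ satisfies
$$
\sum_{i:\,x_i\le x}w_i\ge\frac{D}{(1+\gamma)^2}-\gamma\delta .
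$$
For $x<x_I$ this follows from (1), and for $x\ge x_I$ it follows from $D\le\log(1/b)$. Averaging over $\alpha^*$ gives $\mathbb E_jZ\ge(1-O(\gamma))\lambda$.

Under each fixed $j$, the alarms are independent. Therefore
$$
\mathbb P_j[Z\le\gamma^2\lambda]\le e^{\gamma\lambda}\,\mathbb E_je^{-Z/\gamma}\le\exp\{\gamma\lambda-(1-e^{-1/\gamma})\mathbb E_jZ\}\le e^{-(1-O(\gamma))\lambda}.\qquad∎
$$
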